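# A safeguarded trust-region method for nonlinear bilevel programming: an iteration bound governed by smoothness and the number of leader variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a trust-region method for the Karush-Kuhn-Tucker (KKT) reformulation of a nonlinear bilevel program with $n_1$ leader variables, with or without Fischer-Burmeister smoothing. We assume that the generated points are bounded, that the lower-level KKT equations satisfy a rank condition, and that the reformulated problem has $C^p$ data, $p\ge3$. No constraint qualification is imposed on the upper-level inequalities. We prove that only $O(\varepsilon^{-q})$ iterates of the whole run fail to be $\varepsilon$-approximate Fritz John or infeasible Fritz John points, where
$$q=\min\Big\{2,\;1+\frac{n_1-1}{p-1}\Big\}.$$
The constant depends on all the dimensions, but the exponent does not depend on the size of the follower's problem. Only first derivatives of the reformulated problem are needed, yet $q<3/2$ when $p\ge 2n_1$. Examples show that the exponent cannot be lowered for this method. The subproblem of each iteration is convex in the smoothed case and is a finite family of convex problems otherwise.

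**Keywords:** nonlinear bilevel programming; trust region; Fritz John point; global convergence; iteration complexity; quantitative Sard theorem

**Mathematics Subject Classification:** 65K05, 90C30, 90C33, 90C60

## 1. Introduction

In a nonlinear bilevel programming (NBLP) problem, a leader chooses $t\in\Re^{n_1}$, knowing that a follower will answer with a minimizer $v\in\Re^{n_2}$ of another objective. We consider

$$\begin{array}{ll}\min_{t,v} & f_u(t,v)\\ \text{s.t.} & g_u(t,v)\le0,\quad t\ge0,\quad v\ge0,\\ & v\in\arg\min_{v'}\{f_l(t,v'):\ g_l(t,v')\le0\},\end{array}\tag{1.1}$$

where $g_l$ has $m_2$ components. A common approach replaces the follower's problem by its KKT system

$$\nabla_vf_l+\nabla_vg_l\,\lambda_l=0,\qquad \min\{-g_l,\lambda_l\}=0.\tag{1.2}$$

The second equation may be smoothed with the perturbed Fischer-Burmeister function. For a fixed $\epsilon_0>0$, it then becomes

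$$\sqrt{g_{l_j}^2+(\lambda_l)_j^2+\epsilon_0}+g_{l_j}-(\lambda_l)_j=0,\qquad j=1,\dots,m_2.\tag{1.3}$$

Put $x=(t,v,\lambda_l)\in\Re^n$, where $n=n_1+m$ and $m=n_2+m_2$. Both versions have the form

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & h(x):=\min\{a(x),b(x)\}=0,\\ & g(x)\le0.\end{array}\tag{1.4}$$

Here $f=f_u$, the map $g=(g_u,-t,-v)$ has $m_1$ components, and $a,b:\Re^n\to\Re^m$ are smooth. In the *smoothed case*, $a=b$. In the *unsmoothed case*, $a$ and $b$ differ in their last $m_2$ components. All our results concern (1.4). Its relation to (1.1) depends on convexity and regularity of the lower level; see [10].

El-Sobky, Ashry and Abo-Elnaga [12] proposed an active-set barrier trust-region (ACBTR) algorithm for the smoothed case. Their main results, Theorems 3.2 and 3.3, state that $h(x_k)\to0$ and that a projected-gradient residual has lower limit zero. They assume bounded $C^2$ data, full rank of $\nabla h$, bounded multipliers and bounded Hessian approximations. When a penalty parameter diverges, Fritz John (FJ) or infeasible Fritz John (IFJ) points arise along subsequences. No rate is given.

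Rates are known for other methods, with stopping tests that differ in detail. First-order methods reach approximate critical points of constrained problems in $O(\varepsilon^{-2})$ evaluations [7]; see [16] for a recent analysis of a feasible-direction method. With exact Hessians, Hinder and Ye [14] reach approximate FJ points in $O(\varepsilon^{-7/4})$ trust-region steps. Without constraints, the optimal dimension-free exponent under a Lipschitz Hessian is $3/2$ [6,17]. For unsmoothed complementarity constraints, B-stationary points are computed in [18,19] by means of combinatorial subproblems.

Less is known about how a local method profits from further smoothness on a given problem. Gratton, Sim and Toint [13] replace $O(\varepsilon^{-2})$ by $o(\varepsilon^{-2})$. Finite-length theorems are available for semialgebraic or definable data, without constraints [15] or under the Mangasarian-Fromovitz condition [5]. They do not cover general $C^p$ or $C^\infty$ functions.

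In this paper we safeguard an arbitrary trust-region step by a step of moving-balls type [2]. Assuming that the generated points are bounded and that $h$ satisfies a rank condition on one level set, we prove the following.

- For $C^p$ data, at most $C\varepsilon^{-q}$ iterates fail to be $\varepsilon$-FJ or $\varepsilon$-IFJ points (Theorem 3.2), where
$$q=2\quad\text{if }p=2,\qquad q=\min\Big\{2,\,1+\frac{n_1-1}{p-1}\Big\}\quad\text{if }p\ge3.\tag{1.5}$$
The algorithm does not use $p$. For $C^\infty$ data the bound is therefore $O(\varepsilon^{-1-\eta})$ for every $\eta>0$.
- The residual tends to zero along the whole sequence, and every limit point satisfies a Fritz John form of B-stationarity (Theorem 3.3). For analytic data the residuals are summable (Theorem 3.4).
- For $p\ge3$, the exponent (1.5) is sharp for the method (Theorem 4.1).

Compared with [12], the algorithm is different and the bounds on multipliers and Hessian approximations are dropped. The lower limit becomes a limit with a rate, and smoothing becomes optional. In return we assume bounded iterates, and an exponent below $2$ needs $p>\max\{2,n_1\}$.

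For $p\ge\max\{3,2n_1\}$, our exponent is smaller than the exponents $2$, $7/4$ and $3/2$ above. We know of no earlier bound of the form (1.5) for a local method, even for steepest descent. There is no conflict with [6], because our constant depends on the dimensions and may be large. We do not claim optimality among all algorithms. Trapping methods [23], for example, exploit smoothness in fixed dimension by searching the domain globally.

The proof uses Yomdin's idea [22] of controlling near-critical values through local polynomial approximation. It also selects one point on each level, in the spirit of [9]. A qualitative nonsmooth Sard theorem is given in [3]. The additional ingredients here are a weighted count that allows the objective multiplier to tend to zero, and the reduction of the dimension from $n$ to $n_1$.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 constructs worst-case test problems, and Section 5 concludes.

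**Notations:** $\|\cdot\|$ is the Euclidean or induced operator norm. The columns of $\nabla c$ are the gradients of the components of $c$. The vector of ones is $\mathbf 1$, and the simplex is $\{y\ge0:\mathbf 1^Ty=1\}$. We write $\theta(x)=\max\{0,g_1(x),\dots,g_{m_1}(x)\}$.

## 2. A safeguarded trust-region strategy

We first introduce the merit functions, then the steps, and finally the algorithm.

### 2.1. Merit functions and branches

For a penalty parameter $\rho=\rho_k\ge1$, let

$$F(x)=f(x)+\rho\|h(x)\|_\infty,\qquad G(x)=\max_ig_i(x)+\rho\|h(x)\|_\infty .$$

Let $h_k(d)=\min\{a(x_k)+\nabla a(x_k)^Td,\ b(x_k)+\nabla b(x_k)^Td\}$. The models at $x_k$ are

$$\begin{aligned}F_k(d)&=f(x_k)+\nabla f(x_k)^Td+\rho\|h_k(d)\|_\infty+\rho^2\|d\|^2,\\ G_k(d)&=\max_i\{g_i(x_k)+\nabla g_i(x_k)^Td\}+\rho\|h_k(d)\|_\infty+\rho^2\|d\|^2.\end{aligned}$$

Iteration $k$ is in *Phase I* if $G(x_k)>0$, and then $(\Phi,\Phi_k)=(G,G_k)$. Otherwise it is in *Phase II*, and $(\Phi,\Phi_k)=(F,F_k)$.

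A *branch* is a set $I\subset\{1,\dots,m\}$. Put $h^I_j=a_j$ for $j\in I$ and $h_j^I=b_j$ otherwise. Let $\mathcal L_I$ consist of the functions $h^I_j,-a_j,-b_j$ for $j=1,\dots,m$. Since $|\min\{a_j,b_j\}|=\max\{\min\{a_j,b_j\},-a_j,-b_j\}$, we have

$$\|h(x)\|_\infty=\min_I\max_{\ell\in\mathcal L_I}\ell(x).\tag{2.1}$$

The minimum is attained when $h^I(x)=h(x)$. The same identity holds for $h_k$ and the linearizations of the functions $\ell$.

Given $\rho$, a phase and a branch, let $c$ be the vector of the smooth functions $g_i+\rho\ell$, where $1\le i\le m_1$ and $\ell\in\mathcal L_I$. In Phase II we append the functions $f+\rho\ell$. Let $e=\mathbf 1$ in Phase I, and let $e$ be the indicator vector of the appended rows in Phase II. Set

$$z(d)=c(x_k)+\nabla c(x_k)^Td+\rho^2\|d\|^2\mathbf 1 .$$

By (2.1), for any $d$ and any real $u$ and $\sigma$,

$$\left.\begin{array}{l}\Phi_k(d)+\sigma\le u,\text{ and}\\ G_k(d)+\sigma\le0\text{ in Phase II}\end{array}\right\}\iff z(d)+\sigma\mathbf 1\le ue\ \text{ for some branch.}\tag{2.2}$$

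### 2.2. Trust-region strategy

- **To compute the safeguard step $d_k^c$**

Let $d_k^c$ be a global solution of

$$\text{minimize }\Phi_k(d),\quad\text{subject, in Phase II, to }G_k(d)\le0.\tag{2.3}$$

The point $d=0$ is feasible, so $Pred_k=\Phi(x_k)-\Phi_k(d_k^c)\ge0$. In the smoothed case, (2.3) is one convex problem. In the unsmoothed case, it is the best of at most $2^{m_2}$ convex problems.

- **To update $\rho_k$**

The iteration is *successful* if

$$F(x_k+d_k^c)\le F_k(d_k^c),\qquad G(x_k+d_k^c)\le G_k(d_k^c),\tag{2.4}$$

$$Pred_k\ge\min\{\|h(x_k)\|_\infty,\rho^{-2}\}.\tag{2.5}$$

Otherwise we double $\rho$ and restart from $x_0$.

- **To test the trial step $d_k$ and update $\delta_k$**

Any step with $\|d_k\|\le\delta_k$ may be tried. One choice is the sum of normal and tangential components used in [12], with any Hessian approximation. The step is accepted if

$$\Phi(x_k+d_k)\le\Phi_k(d_k^c)\quad\text{and, in Phase II,}\quad G(x_k+d_k)\le0.\tag{2.6}$$

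The trial step is optional, and the analysis uses only (2.6).

### 2.3. The algorithm

**Algorithm 2.1.** *(Safeguarded trust-region algorithm)*

**Step 0.** Choose $x_0$ and $\delta_0>0$. Set $\rho_0=1$ and $k=0$.

**Step 1.** Determine the phase and solve (2.3).

**Step 2.** If (2.4) or (2.5) fails, set $\rho_{k+1}=2\rho_k$, $x_{k+1}=x_0$, $\delta_{k+1}=\delta_0$, and go to Step 4.

**Step 3.** Set $\rho_{k+1}=\rho_k$. If a trial step is computed and satisfies (2.6), set $x_{k+1}=x_k+d_k$ and $\delta_{k+1}=2\delta_k$. Otherwise set $x_{k+1}=x_k+d_k^c$ and $\delta_{k+1}=\delta_k/2$.

**Step 4.** Increase $k$ by one and go to Step 1.

A successful iteration satisfies

$$\Phi(x_{k+1})\le\Phi_k(d_k^c)\le\Phi(x_k).\tag{2.7}$$

Once Phase II is entered, it lasts until the next restart.

## 3. Global convergence analysis

- **Assumptions**

$[B_1]$. A compact convex set $\Omega$ contains all the points $x_k$ and $x_k+d_k^c$.

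$[B_2]$. For an integer $p\ge2$, the components of $f,g,a,b$ are of class $C^{p-1}$ near $\Omega$. On $\Omega$, they and their derivatives up to order $p-1$ are bounded by $L\ge1$ and are $L$-Lipschitz.

$[B_3]$. There is $\kappa\in(0,1]$ with the following property. Let $x\in\Omega$ satisfy $\|h(x)\|_\infty\le\|h(x_0)\|_\infty+\kappa$. Let the $j$th column of $V$ be a convex combination of the gradients at $x$ of those of $a_j,b_j$ whose value is at most $h_j(x)+\kappa$. Then $\|Vw\|\ge\kappa\|w\|_1$ for all $w\in\Re^m$.

These assumptions are in force throughout this section. The letter $C$ denotes positive constants that depend only on $n,m_1,p,L,\kappa$ and $\operatorname{diam}\Omega$.

Assumption $B_2$ holds if $f_u,g_u\in C^p$ and $f_l,g_l\in C^{p+1}$. By compactness, $B_3$ holds for some $\kappa$ if the matrices obtained by putting $\kappa=0$ in its two thresholds have full column rank. In the smoothed case this is the rank assumption of [12], restricted to a level set.

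In the unsmoothed case with $h(x_0)=0$, the following is sufficient for $B_3$: at each solution of (1.2) in $\Omega$, the follower's active gradients are independent and the Hessian $H$ of the follower's Lagrangian in $v$ is positive definite. To see this, let $V(w',w'')=0$, and let $\omega_j$ be the weight of $-\nabla g_{l_j}$ in its column. Then
$$Hw'=\sum_j\omega_jw_j''\nabla_vg_{l_j},\qquad \nabla_vg_{l_j}^Tw'=-(1-\omega_j)w''_j .$$
Hence $w'^THw'\le0$ and $w'=0$. It follows that $w_j''=0$ when $\omega_j<1$, and independence gives $w''=0$.

**Definition 3.1.** *A point $x$ is $\varepsilon$-stationary if $\|h(x)\|_\infty\le\varepsilon$ and there are $\tau\ge0$, $\nu\ge0$, $\lambda^a$ and $\lambda^b$ such that*

$$\|\tau\nabla f(x)+\nabla g(x)\nu+\nabla a(x)\lambda^a+\nabla b(x)\lambda^b\|\le\varepsilon,\qquad \tau+\mathbf 1^T\nu=1,\qquad\tau\,\theta(x)=0,$$

$$\nu_i=0\text{ if }g_i(x)<\theta(x)-\varepsilon,\qquad\lambda^a_j=0\text{ if }|a_j(x)|>\varepsilon,\qquad\lambda^b_j=0\text{ if }|b_j(x)|>\varepsilon.$$

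*It is an $\varepsilon$-FJ point if $\theta(x)=0$, and an $\varepsilon$-IFJ point otherwise.*

We shall bound a residual that controls these conditions and takes all branches into account.

**Definition 3.2.** *A step $d$ is admissible at iteration $k$ if $\Phi_k(d)+\rho^2\|d\|^2\le\Phi(x_k)$ and, in Phase II, $G_k(d)+\rho^2\|d\|^2\le0$. Let $\chi_k$ be the largest norm of an admissible step, and put*
$$R_k=\|h(x_k)\|_\infty+\chi_k .$$

The admissible steps form a compact set containing $0$, so $\chi_k$ is well defined.

### 3.1. Basic lemmas

**Lemma 3.1.** *Every iteration with $\rho_k\ge4L/\kappa^2$ is successful. Hence $\rho_k\le\bar\rho:=8L/\kappa^2$ for all $k$.*

*Proof.* The linearization errors in $F$ and $G$ are at most $\frac L2(1+\rho)\|d_k^c\|^2\le\rho^2\|d_k^c\|^2$. This gives (2.4).

Since the last restart, $G$ has stayed at or below $\max\{G(x_0),0\}$. Thus $\|h(x_k)\|_\infty\le\|h(x_0)\|_\infty+2L/\rho$, and $B_3$ applies at $x_k$. Let $\sigma$ be the right-hand side of (2.5). We may assume $\sigma>0$. Put $\psi(d)=\|h_k(d)\|_\infty$. We claim that

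$$\psi(d)\le\psi(0)-\sigma\quad\text{for some }\|d\|\le\sigma/\kappa.\tag{3.1}$$

Otherwise there is $\kappa'\in(0,\kappa)$ such that $\psi>\psi(0)-\kappa'\sigma/\kappa>0$ on this closed ball. A minimizer $d$ of $\psi+\kappa'\|\cdot\|$ on the ball is then an interior point. Hence $\psi$ has a Clarke subgradient of norm at most $\kappa'$ at $d$.

Because $\psi(d)>0$, the rules for finite maxima and minima [8] write this subgradient as $Vw$ with $\|w\|_1=1$. Here the $j$th column of $V$ is a convex combination of the gradients of the pieces of the $j$th component of $h_k$ that are active at $d$. The value of such a piece at $x_k$ is at most $h_j(x_k)+2L\|d\|\le h_j(x_k)+\kappa$. This contradicts $B_3$.

For the step in (3.1), both $F_k(d)-F(x_k)$ and $G_k(d)-G(x_k)$ are at most
$$L\sigma/\kappa-\rho\sigma+\rho^2\sigma^2/\kappa^2\le\sigma(L/\kappa+1/\kappa^2-\rho)\le-\sigma .$$
So $d$ is feasible for (2.3), and (2.5) follows. ∎

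A *stage* is a maximal sequence of consecutive successful iterations in one phase. By Lemma 3.1, there are at most $C$ stages and at most $C$ unsuccessful iterations. Within a stage, $\Phi$ is a fixed function with $|\Phi|\le C$ on $\Omega$. Hence, by (2.7),

$$\sum_{k\text{ successful}}[\Phi(x_k)-\Phi(x_{k+1})]\le C.\tag{3.2}$$

**Lemma 3.2.** *The iterate $x_k$ is $CR_k$-stationary, with $\|\lambda^a\|_1+\|\lambda^b\|_1\le\bar\rho$.*

*Proof.* Choose a branch with $h^I(x_k)=h(x_k)$. The function $\max_j\{z_j(d)-\Phi(x_k)e_j\}$ then vanishes at $d=0$. Let $s$ be its minimizer and $\omega$ its minimum. There is $y$ in the simplex, supported on the rows that are maximal at $s$, with $\nabla c(x_k)y=-2\rho^2s$. Therefore
$$y^T(z(d)-\Phi(x_k)e)=\omega+\rho^2\|d-s\|^2\quad\text{for all }d.$$
Taking $d=0$ gives $\omega\le-\rho^2\|s\|^2$. By (2.2), $s$ is admissible, so $\|s\|\le\chi_k$. Thus $\|\nabla c(x_k)y\|\le C\chi_k$, and every row in the support of $y$ satisfies
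$$c_j(x_k)-\Phi(x_k)e_j\ge-C\chi_k .$$

Recall that $\ell(x_k)\le\|h(x_k)\|_\infty$ for $\ell\in\mathcal L_I$. For a row $f+\rho\ell$ in the support, we obtain $|\ell(x_k)|\le CR_k$. For a row $g_i+\rho\ell$ in the support, we have $\Phi(x_k)e_j=\max\{G(x_k),0\}\ge\theta(x_k)\ge g_i(x_k)$. Hence $|\ell(x_k)|\le CR_k$ and $g_i(x_k)\ge\theta(x_k)-CR_k$.

Let $\tau,\nu,\lambda^a,\lambda^b$ be the coefficients of $f,g,a,b$ in $y^Tc$. We have $\tau=0$ in Phase I and $\theta(x_k)=0$ in Phase II. All conditions of Definition 3.1 follow. ∎

The next lemma places a near-critical value between two consecutive merit values. It also shows that a small objective weight forces a large decrease. This is what replaces a constraint qualification.

**Lemma 3.3.** *Let iteration $k$ be successful, with $\chi_k>0$. There are a branch, a step $s_k$, a vector $y_k$ in the simplex, and numbers $u_k$ and $\pi_k\ge\max\{\chi_k,\|s_k\|\}$ such that $\tau_k:=e^Ty_k>0$ and*

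$$\nabla c(x_k)y_k=-2\rho^2s_k,\qquad z(s_k)\le u_ke,\qquad (y_k)_j\,(z_j(s_k)-u_ke_j)=0\ \text{ for all }j,\tag{3.3}$$

$$\Phi(x_{k+1})\le u_k\le\Phi(x_k)-\frac{\pi_k^2}{2\tau_k}.\tag{3.4}$$

*Proof.* Let $\hat d$ be admissible with $\|\hat d\|=\chi_k$. By (2.2), some branch satisfies

$$z(\hat d)+\rho^2\chi_k^2\mathbf 1\le\Phi(x_k)e.\tag{3.5}$$

On this branch, consider the convex problem $\min_{d,u}\{u:z(d)\le ue\}$. It has a solution $(s_k,u_k)$, and (3.5) is Slater's condition. Normalizing its KKT multiplier gives (3.3) and $\tau_k>0$. By (2.2) and (2.7), $u_k\ge\Phi_k(d_k^c)\ge\Phi(x_{k+1})$.

From (3.3), $y_k^Tz(d)=\tau_ku_k+\rho^2\|d-s_k\|^2$ for all $d$. Multiplying (3.5) by $y_k^T$ therefore gives
$$\tau_k(\Phi(x_k)-u_k)\ge\chi_k^2+\|\hat d-s_k\|^2 .$$
Take $\pi_k=\chi_k+\|\hat d-s_k\|$. ∎

### 3.2. Counting near-critical values

We first show that the points where $h$ is small occupy only $n_1$ dimensions.

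**Lemma 3.4.** *For $0<r\le\kappa$, the set $\{x\in\Omega:\|h(x)\|_\infty\le r\}$ is covered by at most $Cr^{-n_1}$ balls of radius $r$ with centers in $\Omega$.*

*Proof.* Split the set into at most $C$ pieces of diameter at most $\kappa/(2L\sqrt m)$, on each of which $h=h^I$ for one branch. Fix a piece and a point $\bar x$ in it. Let $V=\nabla h^I(\bar x)$, and let the $n_1$ columns of $Z$ be an orthonormal basis of the null space of $V^T$. For $x,x'$ in the piece, $B_3$ and $B_2$ give
$$\kappa\|x-x'\|\le\|V^T(x-x')\|+\|Z^T(x-x')\|\le2\sqrt m\,r+\frac\kappa2\|x-x'\|+\|Z^T(x-x')\| .$$
Cover the image of the piece under $Z^T$ by $Cr^{-n_1}$ cubes of side $r$. The part of the piece over one cube has diameter at most $Cr$. It is therefore covered by at most $C$ balls of radius $r$ centered at its own points. ∎

We need the following standard consequence of definable choice, $C^1$ cell decomposition and uniform finiteness [11, Chapters 3, 6 and 7].

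**(SA)** *Let $S$ be a semialgebraic set of triples $(\omega,u,w)$ with $u\in\Re$. There is an integer $K_0$ such that, for every $\omega$, the set $\{u:(\omega,u,w)\in S\text{ for some }w\}$ splits into at most $K_0$ points and open intervals with the following property. On each interval there is a $C^1$ map $w(u)$, with monotone coordinates, such that $(\omega,u,w(u))\in S$.*

**Lemma 3.5.** *Let $P:\Re^n\to\Re^N$ be a polynomial map of degree less than $p$. Let $e\in\{0,1\}^N$, $\Lambda>0$, $\eta>0$ and $\underline\tau\in(0,1]$. Call a pair $(u,\tau)$ near-critical if there are $\|\xi\|\le1$, $\|\zeta\|_\infty\le\Lambda$ and $y$ in the simplex with*

$$\tau=e^Ty\ge\underline\tau,\qquad\|\nabla P(\xi)y\|\le\Lambda,\qquad y_j(P_j(\xi)+\zeta_j-ue_j)=0\ \text{ for all }j.\tag{3.6}$$

*Suppose $(u^1,\tau^1),\dots,(u^J,\tau^J)$ are near-critical and $u^{i+1}\ge u^i+\eta/\tau^i$ for $i<J$. Then*
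$$J\le K\big(1+\Lambda/\eta+\log_2(1/\underline\tau)\big),$$
*where $K$ depends only on $n$, $N$ and $p$.*

*Proof.* For each $u$, the solutions $(\tau,\xi,\zeta,y)$ form a compact set. Keep those for which $\tau$ is largest. By the Tarski-Seidenberg theorem this defines a semialgebraic set, with the coefficients of $P$ and $e,\Lambda,\underline\tau$ as the parameter $\omega$. Apply (SA), and consider one of the resulting intervals, with its maps $\tau(u),\xi(u),\zeta(u),y(u)$.

If $y_j(u)\ne0$, then $P_j(\xi)+\zeta_j-ue_j$ vanishes near $u$, and so does its derivative. Multiplying these derivatives by $y_j(u)$ and summing gives
$$\tau(u)=(\nabla P(\xi)y)^T\xi'+y^T\zeta'\le\Lambda\|\xi'\|_1+\|\zeta'\|_1 .$$
The coordinates of $\xi$ and $\zeta$ are monotone and bounded, so on this interval

$$\int\tau(u)\,du\le2(n+N)\Lambda.\tag{3.7}$$

Let $u^i$ and $u^{i+1}$ both lie in the interval. By maximality, $\tau(u^i)\ge\tau^i$. We consider two cases.

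First, suppose $\tau(u^{i+1})\ge\tau(u^i)/2$. Since $\tau(\cdot)$ is monotone, its integral over $[u^i,u^{i+1}]$ is at least $\eta/2$. By (3.7), this happens at most $4(n+N)\Lambda/\eta$ times.

Second, suppose $\tau(u^{i+1})<\tau(u^i)/2$. Since $\tau(\cdot)$ is monotone with values in $[\underline\tau,1]$, this happens at most $\log_2(1/\underline\tau)$ times.

Summing over the at most $K_0$ points and intervals proves the lemma. ∎

### 3.3. Main global convergence theory

**Theorem 3.1.** *Under $B_1$–$B_3$, we have $\sum_k\|h(x_k)\|_\infty\le C$.*

*Proof.* At a successful iteration, (2.5) and (2.7) give $\Phi(x_k)-\Phi(x_{k+1})\ge\|h(x_k)\|_\infty/(L\bar\rho^2)$. Now use (3.2) and the bound on the number of unsuccessful iterations. ∎

**Theorem 3.2.** *Assume $B_1$–$B_3$, and let $q$ be given by (1.5). For every $\varepsilon\in(0,1]$,*
$$\#\{k:R_k>\varepsilon\}\le C\varepsilon^{-q}.$$
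*In particular $R_k\to0$, and $x_k$ is $\varepsilon$-stationary for all but at most $C\varepsilon^{-q}$ indices $k$.*

*Proof.* By Theorem 3.1, at most $C/\varepsilon$ indices have $\|h(x_k)\|_\infty>\varepsilon/2$. Since $q\ge1$, it suffices to count the successful iterations with $\chi_k>\varepsilon/2$. For these, $\pi_k>\varepsilon/2$. From (3.2), (3.4) and $\tau_k\le1$ we get

$$\sum_k\pi_k^2\le C,\qquad \tau_k\ge\pi_k^2/C.\tag{3.8}$$

The first inequality proves the bound $C\varepsilon^{-2}$.

Now let $p\ge3$. Fix $0<\gamma\le\kappa^{p-1}$ and put $r=\gamma^{1/(p-1)}$, so that $\gamma\le r\le\kappa$. We count the iterations with $\gamma<\pi_k\le2\gamma$. By Theorem 3.1, at most $C/r$ of them have $\|h(x_k)\|_\infty>r$. By Lemma 3.4, the others split into at most $Cr^{-n_1}$ classes. Within a class, the stage and the branch of Lemma 3.3 are fixed, and $\|x_k-\bar x\|\le r$ for one point $\bar x\in\Omega$.

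Fix a class, and let $T$ be the Taylor polynomial of $c$ at $\bar x$ of degree $p-1$. By $B_2$,
$$\|c(x_k)-T(x_k)\|\le Cr^p=C\gamma r,\qquad\|\nabla c(x_k)-\nabla T(x_k)\|\le Cr^{p-1}=C\gamma .$$
We have $\|s_k\|\le2\gamma$, so $x_k+s_k$ lies within $3r$ of $\bar x$. The second derivatives of $T$ are bounded by $C$ on this ball. Using (3.3), we obtain
$$\|z(s_k)-T(x_k+s_k)\|\le C(\gamma r+\gamma^2)\le C\gamma r,\qquad\|\nabla T(x_k+s_k)y_k\|\le C\gamma .$$

Put $P(\xi)=T(\bar x+3r\xi)$, and take $\xi=(x_k+s_k-\bar x)/(3r)$ and $\zeta=z(s_k)-P(\xi)$. By (3.3) and (3.8), the pair $(u_k,\tau_k)$ satisfies (3.6) with $\Lambda=C\gamma r$ and $\underline\tau=\gamma^2/C$. If $k<k'$ belong to the class, (3.4) gives
$$u_k\ge\Phi(x_{k+1})\ge\Phi(x_{k'})\ge u_{k'}+\frac{\gamma^2}{2\tau_{k'}} .$$
Apply Lemma 3.5 to the class in reverse order, with $\eta=\gamma^2/2$. Its size is at most
$$C\big(r/\gamma+\log(2/\gamma)\big)\le Cr/\gamma ,$$
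because $r/\gamma\ge\gamma^{-1/2}$ when $p\ge3$. Therefore
$$\#\{k:\gamma<\pi_k\le2\gamma\}\le\frac Cr+\frac{Cr^{1-n_1}}{\gamma}\le C\gamma^{-1-\frac{n_1-1}{p-1}} .$$

Sum this geometric bound over the values $\gamma=2^{-i}\kappa^{p-1}\ge\varepsilon/4$, $i\ge0$. By (3.8), at most $C$ further indices have $\pi_k>2\kappa^{p-1}$. This proves the estimate for $R_k$. The last assertion follows from Lemma 3.2. ∎

**Theorem 3.3.** *Under $B_1$–$B_3$, every limit point $x_*$ is $0$-stationary, so it is an FJ or IFJ point. Moreover, no direction $w$ satisfies all of*
$$h'(x_*;w)=0,\qquad\nabla g_i(x_*)^Tw<0\ \text{ whenever }g_i(x_*)=\theta(x_*),\qquad\nabla f(x_*)^Tw<0\ \text{ if }\theta(x_*)=0 .$$

*Proof.* The multipliers in Lemma 3.2 are bounded and $R_k\to0$. Passing to a subsequence proves the first assertion.

Suppose such a $w$ exists. The last stage is infinite; let $\rho$ be its parameter. If it is in Phase II, then $\theta(x_*)=0$. If it is in Phase I, then $G(x_*)=\max_ig_i(x_*)=\theta(x_*)$. In both cases at least one strict inequality is required of $w$, so $w\ne0$.

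Take $d=\alpha w$ with $\alpha>0$ small. The piecewise linearization of $h$ at $x_*$ vanishes at $d$, and
$$g_i(x_*)+\nabla g_i(x_*)^Td+2\rho^2\|d\|^2<\theta(x_*)\quad\text{for all }i.$$
In Phase II we also have $\nabla f(x_*)^Td+2\rho^2\|d\|^2<0$. By continuity, $d$ is admissible for all large $k$ in a subsequence converging to $x_*$. Then $\chi_k\ge\|d\|$, which contradicts Theorem 3.2. ∎

If $g(x_*)<0$, the second assertion says that $x_*$ is B-stationary for (1.4). This includes the unsmoothed case.

The last theorem removes the Mangasarian-Fromovitz condition from a finite-length argument of the kind used in [5].

**Theorem 3.4.** *Assume $B_1$–$B_3$, and let $f,g,a,b$ be real analytic on $\Re^n$. Then $\sum_kR_k<\infty$. In the smoothed case, if the accepted trial steps satisfy $\|d_k\|=O(\|d_k^c\|)$, the sequence $\{x_k\}$ has finite length and converges.*

*Proof.* In this proof, constants may depend on the run. In the last stage, let $\Phi(x_k)\downarrow\Phi_*$ and $\Delta_k=\Phi(x_k)-\Phi_*$. For each branch, let $S$ be the set of triples $(x,s,u)$ that satisfy
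$$c(x)+\nabla c(x)^Ts+\rho^2\|s\|^2\mathbf 1\le ue$$
and lie in a fixed closed ball containing all $(x_k,s_k,u_k)$. Let $\psi=u$ on $S$ and $\psi=+\infty$ elsewhere.

The function $\psi$ is subanalytic and continuous on its compact domain. The nonsmooth Łojasiewicz inequality [4, Theorem 3.1] and compactness give $\vartheta\in(0,1)$ such that $|\psi-\Phi_*|^\vartheta\le C\|w\|$ for every subgradient $w$ at a point where $\psi$ is close to $\Phi_*$. One exponent serves for all branches.

Let $\chi_k>0$, and use the branch of Lemma 3.3. The smooth function $\tau_k^{-1}y_k^T(c(x)+\nabla c(x)^Ts+\rho^2\|s\|^2\mathbf 1)$ lies below $\psi$ and equals it at $(x_k,s_k,u_k)$. Its gradient there is thus a subgradient of $\psi$. By (3.3), its norm is at most $C\pi_k/\tau_k$. For large $k$ we obtain
$$\Delta_{k+1}^\vartheta\le(u_k-\Phi_*)^\vartheta\le C\pi_k/\tau_k .$$

If $\Delta_{k+1}\ge\Delta_k/2$, this inequality and (3.4) give
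$$\pi_k\le C\Delta_k^{-\vartheta}(\Delta_k-\Delta_{k+1})\le C(\Delta_k^{1-\vartheta}-\Delta_{k+1}^{1-\vartheta}).$$
Otherwise $\pi_k\le\sqrt{2\Delta_k}\le C(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}})$. Both bounds telescope. With Theorem 3.1, this gives $\sum_kR_k<\infty$.

In the smoothed case, $F_k-\rho^2\|\cdot\|^2$ and $G_k-\rho^2\|\cdot\|^2$ are convex. Hence $d_k^c/2$ is admissible and $\|d_k^c\|\le2\chi_k$. The last assertion follows. ∎

## 4. Worst-case test problems

We report no numerical experiments. Instead we construct problems on which the iterates can be computed exactly. The construction is a quantitative relative of Whitney's example [21].

**Theorem 4.1.** *Let $p\ge3$, $n_1\ge1$ and $q'<q$. There are $L$, $\Omega$ and $c_0>0$ with the following property. For every small $\varepsilon>0$, some problem (1.1) with $n_2=1$ and $m_2=0$ has a starting point for which Algorithm 2.1, run without trial steps, satisfies $B_1$–$B_3$ with $\kappa=1$ and has no $\varepsilon$-stationary point among its first $c_0\varepsilon^{-q'}$ iterates.*

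*Proof.* If $n_1=1$, put $\beta=1$. Otherwise choose $1<\beta<\min\{n_1,p\}$ with $1+(\beta-1)/(p-1)\ge q'$. Define $M$ by $M^{1-p}=4\varepsilon$. Constants in this proof do not depend on $M$, which we assume to be large.

*A long lattice path.* Assouad [1] proved that $[0,1]$, with the metric $|w-w'|^{1/\beta}$, has a bi-Lipschitz embedding in $\Re^{n_1}$ when $1<\beta<n_1$. For $\beta=1$ this is trivial. After scaling, we have a curve $\Gamma_0:[0,M^\beta]\to\Re^{n_1}$ with
$$C^{-1}|w-w'|\le\|\Gamma_0(w)-\Gamma_0(w')\|^\beta\le C|w-w'| .$$
Translate it so that the closed unit lattice cubes that meet it lie in $[2M,CM]^{n_1}$. Consider the graph formed by the edges of these cubes.

An arc of parameter length one meets boundedly many cubes, and their edges form a connected graph. Hence the graph distance between distinct vertices $Q,Q'$ is at most $C\|Q-Q'\|^\beta$. Take a shortest path $Q_0,\dots,Q_N$ from a vertex of a cube containing $\Gamma_0(0)$ to a vertex of a cube containing $\Gamma_0(M^\beta)$. Curve points near adjacent vertices have parameters that differ by at most $C$. Consequently,

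$$|i-j|\le C\|Q_i-Q_j\|^\beta,\qquad C^{-1}M^\beta\le N\le CM^\beta.\tag{4.1}$$

Parametrize this polygon by arc length. Convolve it with a fixed smooth probability density supported in $[-\frac1{10},\frac1{10}]$, and call the result $\Gamma:[1,N-1]\to\Re^{n_1}$. Its derivatives of each positive order are bounded. Adjacent edges of the polygon have equal or orthogonal directions, and other pairs of edges are at distance at least one. Thus

$$\|\Gamma(w)-\Gamma(w')\|\ge\tfrac13\min\{1,|w-w'|\}.\tag{4.2}$$

It follows that $E=\Gamma([2,N-2])$ has a neighborhood of fixed radius $r_1$ on which the parameter $w(\xi)$ of the nearest point of $\Gamma$ is smooth, with bounded derivatives.

*The objective.* Put
$$\eta=\tfrac12M^{2-p},\qquad W(w)=\frac{\Gamma(w)-\Gamma(w+\eta)}{\eta},\qquad A(w)=\int_2^wW^T\Gamma' .$$
On this neighborhood of $E$, define
$$\phi(\xi)=A(w(\xi))+W(w(\xi))^T\big(\xi-\Gamma(w(\xi))\big).$$
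Then $\nabla\phi(\Gamma(w))=W(w)$. The derivatives of $\phi$ of orders $1,\dots,p$ are bounded, because $-W$ is an average of $\Gamma'$.

Let $\xi,\xi'\in E$ and $D=\|\xi-\xi'\|$. For $0\le j<p$, the $j$th derivative of $\phi$ at $\xi'$ differs by at most $CD^{p-j}$ from that of the Taylor polynomial of degree $p-1$ centered at $\xi$. For $D<r_1$, this is Taylor's theorem. For $D\ge r_1$, it follows from the derivative bounds and from (4.1), which gives $|\phi(\xi)-\phi(\xi')|\le CD^\beta\le CD^p$.

These remainder bounds are unchanged on passing to $M^{-p}\phi(Mt)$ on $E/M$. The values and derivatives of this function up to order $p-1$ are bounded there. Whitney's extension theorem [20, Chapter VI, Theorem 4] extends such data to a function on $\Re^{n_1}$ whose derivatives up to order $p-1$ are bounded and Lipschitz, with constants independent of the closed set. Multiply the extension by a fixed compactly supported cutoff that equals one near $[2,C]^{n_1}$, and call the result $\varphi$.

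*The run.* Take
$$f_u(t,v)=\varphi(t),\qquad f_l(t,v)=\tfrac12(v-2)^2,\qquad g=(-t,-v),\qquad x_0=(\Gamma(2)/M,\,2).$$
Then $h=v-2$, and $B_3$ holds with $\kappa=1$. When $v_k=2$, setting the $v$-component of a step to zero does not increase $G_k$ and strictly lowers $F_k$, unless that component is already zero. Hence $v_k=2$ throughout, and the run stays in Phase II. The steps have norm at most $\sup\|\nabla\varphi\|$ and vanish off the support of $\varphi$. So $B_1$ and $B_2$ hold with fixed $\Omega$ and $L$.

Suppose $\rho_k=1$ and $t_k=\Gamma(w)/M$, with $2\le w\le N-2$. Then $\nabla\varphi(t_k)=M^{1-p}W(w)$. The constraint of (2.3) is inactive, and the $t$-component of $d_k^c$ is $-\frac12\nabla\varphi(t_k)$. The Hessian of $\varphi$ is $O(M^{2-p})$ along this step, so (2.4) holds. Condition (2.5) is trivial. Therefore
$$t_{k+1}=\frac{\Gamma(w)-\eta W(w)}M=\frac{\Gamma(w+\eta)}M .$$

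Thus at least $(N-4)/\eta\ge C^{-1}M^{\beta+p-2}\ge c_0\varepsilon^{-q'}$ initial iterates lie on the curve. At each of them, (4.2) gives $\|\nabla\varphi(t_k)\|\ge\frac13M^{1-p}>\varepsilon$. Since $g(x_k)\le-2\cdot\mathbf 1$, Definition 3.1 would require $\nu=0$, $\tau=1$ and $\|\nabla\varphi(t_k)\|\le\varepsilon$. So none of these iterates is $\varepsilon$-stationary. ∎

## 5. Conclusions

A first-order safeguard turns subsequential convergence for the KKT reformulation into a bound on the total number of iterates that are not approximately stationary. For bounded runs, under a rank condition on the lower-level equations and with $C^p$ data, $p\ge3$, the exponent is $\min\{2,1+(n_1-1)/(p-1)\}$. It is sharp for the method. The proof needs no qualification of the upper-level inequalities and no assumed bound on multipliers or Hessian approximations.

The following questions remain open.

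- Our constant depends on the number of branches and on semialgebraic bounds in dimension $n$. Can it be made polynomial in the size of the follower's problem?
- Can second-order trial steps lower the exponent to $\frac12+\frac{n_1-1}{p-1}$, with tractable subproblems and no constraint qualification on $g$?
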